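# How much does depth cost? The calibration law of jointly trained classifier cascades

Claude

*Autonomous unpublished manuscript*

## Abstract

A cascade passes an input through increasingly expensive classifiers until a gate decides to stop. Regol et al. [2025] proved that a hinge-based loss is consistent for jointly training a two-stage cascade. Liu et al. [2026] extended this to $T$ stages and $K$ classes, with a factor $2^{T-1}(K-1)$ between the surrogate and target excess risks. We determine how large this factor must be to guarantee a target excess risk $\delta$, when every gate and classifier may use its own, possibly learned, features. For the best deterministic link function, its logarithm is of order

$$\log\min\{K,1/\delta\}+\min\Big\{T,\sqrt{T\log(1/\delta)}\Big\}.$$

At fixed accuracy, the dependence on $K$ disappears and the dependence on depth falls from $2^T$ to $e^{\Theta(\sqrt T)}$. The loss is unchanged: only the deferral threshold moves. The lower bound holds for every deterministic link.

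## 1 Introduction

Inference systems often combine several models of different sizes. Each model supplies features to a classifier, and a gate decides whether the next model is worth its cost. Training these modules together lets each classifier specialize in the inputs that reach it.

Joint training uses soft gates and a surrogate loss. A link function then turns the soft outputs into decisions. For two stages, Regol et al. [2025, Theorem 4.1] showed that a hinge-based surrogate, with the gate thresholded at $1/2$, is consistent for the cost-aware loss $\ell_{01c}$. The extension of Liu et al. [2026] guarantees a target excess risk of at most $\delta$ once the surrogate excess risk is below $\delta/(2^{T-1}(K-1))$.

That constant is the best possible slope for their link. However, a slope may be attained only at very small excess risks, and another link may do better. Both analyses also assume that information accumulates along the cascade, which fails when each module sees only the features of its own model.

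We therefore study the whole calibration function, over all links, with no relation assumed between the features. Our contributions are as follows:

1. We prove a best-in-class guarantee in which $2^{T-1}(K-1)$ is replaced by $\min\{K,1/\delta\}\,e^{O(\sqrt{T\log(1/\delta)})}$. The settings of both earlier papers are special cases.
2. We prove a lower bound of the same logarithmic order for every deterministic link, including links that combine the outputs of several stages.
3. We show that the single threshold $1-1/\sqrt T$ gives an excess risk bound with an absolute constant and the optimal exponent $\Theta(1/\sqrt T)$. We also quantify the unavoidable loss from using one link at every accuracy.

## 2 Related Work

Calibration functions relate surrogate and target excess risks [Bartlett et al., 2006, Steinwart, 2007], and $\mathcal H$-consistency bounds do so within a hypothesis class [Awasthi et al., 2022]. Such results are well developed for deferral to fixed experts [Mozannar and Sontag, 2020, Mao et al., 2023]. Products of soft decisions also appear in surrogates for dynamic treatment regimes [Laha et al., 2021].

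The closest works are Regol et al. [2025] and Liu et al. [2026], and the loss we study is theirs. Liu et al. assume that each gate sees the full history, and that the label is independent of earlier features given those of the current classifier. They obtain the constant $2^{T-1}(K-1)$ by backward induction and show that it is tight for the threshold $1/2$. For $T=2$, their value $2(K-1)$ supersedes the constant $2(K-1)/K$ stated by Regol et al., which is too small.

Nguyen et al. [2009] and Duchi et al. [2018] showed that hinge losses remain consistent when a quantizer is learned along with a single classifier. Kitagawa et al. [2021] treat constrained classifiers. Our hypothesis classes follow the quantizer viewpoint.

Two of our tools come from other areas. The use of Hadamard's theorem on a disk tangent to the unit circle is adapted from lossy population recovery [Moitra and Saks, 2013, De et al., 2017, Polyanskiy et al., 2017]. The nodes in our lower bound, the squares together with one extra point, are modeled on the dual polynomial for OR of Špalek [2008]. The expression $\sqrt{T\log(1/\delta)}$ is familiar as the approximate degree of OR [Buhrman et al., 1999]. To our knowledge, the connection between these tools and surrogate calibration is new.

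## 3 The multi-stage classification problem

Let $(X,Y)$ take values in $\mathcal X\times\{1,\dots,K\}$, where $K\ge2$ and $X$ contains everything that could be acquired. There are $T\ge2$ classifiers and $n=T-1$ gates. Deferring from stage $t$ costs $c_t\ge0$, so exiting at stage $t$ costs $C_t=\sum_{s<t}c_s$. We assume $C_T\le1$, since a more expensive exit is never preferable to the first one. We write $[n]=\{1,\dots,n\}$. All functions are measurable and logarithms are natural.

Let $\mathcal F$ be any nonempty family of tuples $(\alpha_1,\dots,\alpha_n,\beta_1,\dots,\beta_T)$ of feature maps on $\mathcal X$. A cascade $f\in\mathcal H$ consists of:

- a tuple in $\mathcal F$;
- gates $r_t\in\{0,1\}$, each a function of $\alpha_t(x)$, where $1$ means "defer";
- classifiers $f_t\in\{1,\dots,K\}$, each a function of $\beta_t(x)$.

With the convention $r_T=0$, define

$$\pi_t(r)=(1-r_t)\prod_{s<t}r_s,\qquad \ell_{01c}(f,x,y)=\sum_{t=1}^T\pi_t(r)\big(\mathbb 1[f_t\ne y]+C_t\big). \tag{1}$$

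The risk is $R_{01c}(f)=\mathbb E[\ell_{01c}]$, and $R^*_{01c}=\inf_{f\in\mathcal H}R_{01c}(f)$.

Regol et al. consider $T=2$, $x=(x_0,z)$, $\alpha_1=\beta_1=x_0$ and $\beta_2=(x_0,z)$. Liu et al. take $\alpha_t=(x_0,z_1,\dots,z_t)$ and $\beta_t=(x_0,z_t)$. Larger families $\mathcal F$ describe learned or shared encoders, feature budgets, and decision trees of bounded depth.

### 3.1 The solution is no longer pointwise

In this generality, an optimal classifier need not predict the most probable label given its features. Take $T=K=2$ and $Y$ uniform. With probability $2/3$, let $x_0=z=Y$. Otherwise, let $x_0$ be blank and let $z$ be the wrong label. The first stage sees $x_0$, and the second sees only $z$.

Trained separately, the second classifier predicts $z$, and the best cascade containing it has risk $1/6$. If it instead predicts the opposite of $z$ and receives only the blank inputs, the risk is $c_1/3$. For $c_1<1/2$, joint training is thus strictly better even with unlimited data. Our proofs accordingly use no formula for the optimal cascade.

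## 4 The hinge-based surrogate loss and its optimal link

A soft cascade $\tilde f$ consists of a tuple in $\mathcal F$, gates $\tilde r_t\in[0,1]$ that are functions of $\alpha_t(x)$, and scores $\mathbf v_t\in\mathbb R^K$ that are functions of $\beta_t(x)$ with coordinates summing to zero. Put $\kappa=K/(K-1)$ and $\tilde r_T=0$. The surrogate is built on the multiclass hinge loss [Lee et al., 2004, Tarigan and van de Geer, 2008]:

$$\ell^c_{hinge}(\tilde f,x,y)=\sum_{t=1}^T\pi_t(\tilde r)\Big(\sum_{k\ne y}\big[\mathbf v_{t,k}+\tfrac1{K-1}\big]_++\kappa C_t\Big). \tag{2}$$

Let $R_{hinge}$ be its risk and $R^*_{hinge}$ the infimum over soft cascades.

A *link* $\varphi$ is a deterministic rule that reads $(\tilde r_s,\mathbf v_s)_{s\le t}$ at stage $t$, and either defers or stops with a label. It must stop by stage $T$. It may depend on $T$, $K$ and the costs, but not on the distribution or on $\mathcal F$. For $\theta\in(0,1/2]$, the *threshold link* $\varphi_\theta$ is

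$$r_t=\mathbb 1[\tilde r_t\ge1-\theta],\qquad f_t=\arg\max_k\mathbf v_{t,k}, \tag{3}$$

with ties broken in a fixed order. The earlier papers use $\varphi_{1/2}$.

Write $\mathcal E_{01c}=R_{01c}(\varphi(\tilde f))-R^*_{01c}$ and $\mathcal E_{hinge}=R_{hinge}(\tilde f)-R^*_{hinge}$. The *price* of $\varphi$ at accuracy $\delta$ is

$$P_\varphi(\delta)=\frac{\delta}{\inf\{\mathcal E_{hinge}:\ \mathcal E_{01c}\ge\delta\}}. \tag{4}$$

The infimum is over distributions, families $\mathcal F$ and soft cascades, with $T$, $K$ and the costs fixed. Thus $\mathcal E_{hinge}<\delta/P_\varphi(\delta)$ implies $\mathcal E_{01c}<\delta$, and a finite price at every $\delta$ implies consistency. Throughout, we set

$$M=\min\{K,1/\delta\},\qquad L=\min\{T,\log(1/\delta)\},\qquad D=\sqrt{TL}.$$

**Theorem 4.1.** *Let $0<\delta\le1/128$.*

1. *For $\theta=\min\{1/4,\sqrt{\log(1/\delta)/T}\}$,*
$$P_{\varphi_\theta}(\delta)\le2M\,e^{14D}. \tag{5}$$
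2. *For every cost vector with $C_T\le1/8$ and every link $\varphi$,*
$$P_\varphi(\delta)\ge\tfrac12\max\big\{M,\ e^{D/625}\big\}. \tag{6}$$

The proofs are in Appendices A.4 and A.6. The upper bound has three steps:

1. If the linked cascade is poor, it remains poor when only its gates are rounded (Lemma A.2).
2. The surrogate excess risk controls a weighted sum of the excess risks of partially rounded cascades (Lemma A.3).
3. These excess risks define a polynomial that is controlled on the complex unit disk. This lets us extrapolate from a few rounded gates to all of them (Lemma A.4).

The argument gives the following bounds for every $\delta\in(0,1]$:

$$P_{\varphi_\theta}(\delta)\le2M\,\theta^{-n}\qquad(\theta\le1/2), \tag{7}$$

$$P_{\varphi_\theta}(\delta)\le2M\exp\Big(3\theta n+\frac8\theta\log\frac4\delta\Big)\qquad(\theta\le1/4). \tag{8}$$

The two terms in (8) reflect opposite dangers. A low threshold can send an input to a late classifier that received almost no training weight. A high threshold can stop an input that the soft gate would nearly always defer. Balancing them produces the square root.

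The result already strengthens the two-stage theorem. For $T=2$ and the original link, (7) gives

$$\min\{\mathcal E_{01c},1\}\le2\sqrt{\mathcal E_{hinge}}$$

for every $K$ and every $\mathcal F$. By (6), no bound that is uniform in $K$ has a larger exponent.

### 4.1 The threshold one half

The improvement in depth requires changing the link. The usual link has an exponential price even at constant accuracy.

**Lemma 4.2.** *If $C_T\le1/8$ and $\delta\le1/16$, then $P_{\varphi_{1/2}}(\delta)\ge2^{T-2}$.*

The proof is in Appendix A.6.

### 4.2 One link for all accuracies

The threshold in Theorem 4.1 depends on $\delta$. A fixed threshold loses only a factor $\log L$ in the exponent. This loss is necessary for any link that has the optimal order at constant accuracy.

**Theorem 4.3.** *There are absolute constants $a_1,a_2>0$ such that the following hold for $T\ge16$ and $0<\delta\le1/128$.*

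1. *The link $\varphi=\varphi_{1/\sqrt T}$ satisfies*
$$\mathcal E_{01c}\le12\,\mathcal E_{hinge}^{\,1/(9\sqrt T)}\qquad\text{and}\qquad P_\varphi(\delta)\le M e^{a_1D\log L}. \tag{9}$$
2. *Let $C_T\le1/8$. If a link satisfies $\mathcal E_{01c}\le B\,\mathcal E_{hinge}^{\,\nu}$ on all instances, with $B\ge1$ and $\nu>0$, then $\nu\le625\log(128B)/\sqrt T$.*
3. *Let $C_T\le1/8$ and $b\ge1$. If $P_\varphi(1/128)\le e^{b\sqrt T}$, then $P_\varphi(\delta)\ge e^{a_2D\log L}$ whenever $L\ge a_1b^4$.*

The proofs are in Appendices A.4 and A.6.

## 5 Conclusion and Limitations

We determined, up to constants in the exponent, how accurately the joint hinge loss must be minimized to obtain a good cascade with arbitrary features. At fixed target accuracy, the required surrogate accuracy is $e^{-\Theta(\sqrt T)}$, whatever the number of classes.

**Limitations** The constants are not optimized, so the gain in depth is asymptotic. The lower bound is a worst case over feature families, and particular families can have smaller prices. It concerns deterministic links that do not depend on the distribution; sampling the decisions avoids the price (Lemma A.1). The feature maps may be restricted arbitrarily, but the functions applied to them may not. Our results concern population risks and do not address how to minimize the surrogate.

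## References

P. Awasthi, A. Mao, M. Mohri, and Y. Zhong. H-consistency bounds for surrogate loss minimizers. In *ICML*, 2022.

P. Bartlett, M. Jordan, and J. McAuliffe. Convexity, classification, and risk bounds. *JASA*, 2006.

H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka. Bounds for small-error and zero-error quantum algorithms. In *FOCS*, 1999.

A. De, R. O'Donnell, and R. Servedio. Sharp bounds for population recovery. arXiv:1703.01474, 2017.

J. Duchi, K. Khosravi, and F. Ruan. Multiclass classification, information, divergence, and surrogate risk. *Annals of Statistics*, 2018.

T. Kitagawa, S. Sakaguchi, and A. Tetenov. Constrained classification and policy learning. arXiv:2106.12886, 2021.

N. Laha, A. Sonabend-W, R. Mukherjee, and T. Cai. Finding the optimal dynamic treatment regime using smooth Fisher consistent surrogate loss. arXiv:2111.02826, 2021.

Y. Lee, Y. Lin, and G. Wahba. Multicategory support vector machines. *JASA*, 2004.

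S. X. Liu, F. Regol, A. Valkanas, P. Rebeschini, and M. Coates. Bayes-consistent losses for adaptive inference in classification. arXiv:2610.39709, 2026.

A. Mao, C. Mohri, M. Mohri, and Y. Zhong. Two-stage learning to defer with multiple experts. In *NeurIPS*, 2023.

A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. In *FOCS*, 2013.

H. Mozannar and D. Sontag. Consistent estimators for learning to defer to an expert. In *ICML*, 2020.

X. Nguyen, M. Wainwright, and M. Jordan. On surrogate loss functions and f-divergences. *Annals of Statistics*, 2009.

Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. In *COLT*, 2017.

F. Regol, J. Cotnareanu, T. Glavas, and M. Coates. Is the acquisition worth the cost? Surrogate losses for consistent two-stage classifiers. In *NeurIPS*, 2025.

R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.

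I. Steinwart. How to compare different loss functions and their risks. *Constructive Approximation*, 2007.

B. Tarigan and S. van de Geer. A moment bound for multi-hinge classifiers. *JMLR*, 2008.

## A Appendix

We abbreviate $R^*_{01c}$ to $R^*$. Stopping at the first stage shows that $R^*\in[0,1]$. Also, $1\le\kappa\le2$.

### A.1 Reduction to a randomized cascade

Fix a tuple in $\mathcal F$. For gates $r_t\in[0,1]$ and probability vectors $q_t$ that are functions of the corresponding features, define

$$G(r,q)=\mathbb E\sum_{t=1}^T\pi_t(r)\big(1-q_{t,Y}+C_t\big)-R^*. \tag{10}$$

This is the excess risk of the cascade that samples its decisions. It is affine in each gate separately.

To a score vector $\mathbf v$ we associate the probability vector with $q_k\propto[\mathbf v_k+\frac1{K-1}]_+$. Conversely, we say that a classifier *outputs $q$* if its scores are $\mathbf v_k=\kappa q_k-\frac1{K-1}$. It *outputs a label* if $q$ is the point mass at that label.

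**Lemma A.1.** *We always have $0\le G(r,q)\le2$. Every soft cascade satisfies $\mathcal E_{hinge}\ge\kappa G(\tilde r,q)$ for its associated vectors $q$. Equality holds if each classifier outputs $q_t$.*

*Proof.* Draw one independent uniform variable for each module, independently of the data. Use it to threshold that gate, or to sample that classifier's label by inverting the distribution function of $q_t$. Every draw defines a member of $\mathcal H$. By Fubini's theorem, the mean risk of these members is $G+R^*$, so $G\ge0$. The bound $G\le2$ follows from $C_T\le1$.

For a score vector, put $m_k=\kappa^{-1}[\mathbf v_k+\frac1{K-1}]_+$. The zero-sum constraint gives $\sum_km_k\ge1$. Hence $q$ is well defined, $m_k\ge q_k$, and $\sum_{k\ne y}m_k\ge1-q_y$. Equality holds if the classifier outputs $q$. It follows that

$$R_{hinge}\ge\kappa(G+R^*)\ge\kappa R^*.$$

Each member of $\mathcal H$, with its classifiers outputting their labels, has $R_{hinge}=\kappa R_{01c}$. Thus $R^*_{hinge}=\kappa R^*$, and the claim follows. □

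In Appendices A.2–A.4 we fix a soft cascade, its associated vectors $q$, and a threshold link $\varphi_\theta$. We put

$$\hat r_t=\mathbb 1[\tilde r_t\ge1-\theta],\qquad g=G(\hat r,q).$$

### A.2 Rounding the classifiers

**Lemma A.2.** *If $\mathcal E_{01c}\ge\delta$ and $\delta\in(0,1]$, then $g\ge\max\{\delta/K,\ \delta^2/2\}\ge\delta/(2M)$.*

*Proof.* Let $\tau$ be the exit stage under $\hat r$, and let $\eta$ be the conditional law of $Y$ given $(\tau,\beta_\tau(X))$. On $\{\tau=t\}$, $\eta$ is a function of $\beta_t(X)$. Keeping $\hat r$ and predicting $\arg\max\eta$ therefore defines a member of $\mathcal H$. Let $g_0\ge0$ be its excess risk.

Let $k$ be the label selected by the link. It maximizes $q_\tau$. Define

$$\Delta=\max_j\eta_j-\eta_k,\qquad \Delta'=\max_j\eta_j-\langle q_\tau,\eta\rangle.$$

Then $\mathcal E_{01c}=g_0+\mathbb E\Delta$ and $g=g_0+\mathbb E\Delta'$.

First, $\Delta'\ge q_{\tau,k}\Delta\ge\Delta/K$. This gives $g\ge\delta/K$.

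Second, $\langle q_\tau,\eta\rangle\le q_{\tau,k}$, so $\Delta\le\Delta'+q_{\tau,k}$. Multiplying by $\Delta\le1$ gives $\Delta^2\le2\Delta'$. Hence $\Delta\le\sqrt{2\Delta'}\le\Delta'/\delta+\delta/2$. Taking expectations and using $g_0\le g_0/\delta$ yields $\delta\le g/\delta+\delta/2$, that is, $g\ge\delta^2/2$. □

### A.3 Rounding the gates

Put $\bar r_t=\min\{1,\tilde r_t/(1-\theta)\}$. For $A\subseteq[n]$, let $r^A$ use the gate $\hat r_t$ for $t\in A$ and $\bar r_t$ for $t\notin A$. Each of these gates depends only on its own features. Therefore

$$\gamma(A):=G(r^A,q)\in[0,2],\qquad\gamma([n])=g.$$

Define $Z(s)=\sum_{A\subseteq[n]}s^{|A|}\gamma(A)$.

**Lemma A.3.** *For $\theta\le1/2$, $G(\tilde r,q)\ge\theta^ng$. For $\theta\le1/4$, $G(\tilde r,q)\ge e^{-3\theta n}Z(\theta)$.*

*Proof.* Define $r_t^\circ=(\tilde r_t-1+\theta)/\theta$ where $\hat r_t=1$, and $r^\circ_t=\bar r_t$ where $\hat r_t=0$. Then $r^\circ_t\in[0,1]$ is a function of $\alpha_t(x)$, and in both cases

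$$\tilde r_t=(1-2\theta)\,\bar r_t+\theta\,\hat r_t+\theta\,r_t^\circ.$$

Expand $G(\tilde r,q)$ in each gate. All $3^n$ terms are nonnegative by Lemma A.1. Dropping those that contain some $r_t^\circ$ leaves

$$G(\tilde r,q)\ge\sum_A\theta^{|A|}(1-2\theta)^{n-|A|}\gamma(A).$$

The term $A=[n]$ gives the first claim. The second follows from $1-2\theta\ge e^{-3\theta}$ on $[0,1/4]$. □

The next lemma shows that the last term of $Z$ cannot be large unless other terms are large too. We use Hadamard's three-lines theorem in the following form. Suppose $\Phi$ is bounded and holomorphic on the closed strip $a\le\operatorname{Re}w\le b$, with $|\Phi|\le B_a$ and $|\Phi|\le B_b$ on the two edges. Then $|\Phi(w)|\le B_a^{1-\omega}B_b^{\omega}$ when $\operatorname{Re}w=(1-\omega)a+\omega b$ and $\omega\in[0,1]$.

**Lemma A.4.** *For every $s\in(0,1)$, $Z(s)\ge g\,(g/8)^{4/s}$.*

*Proof.* Consider the polynomial

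$$Q(\zeta)=\sum_A(1-\zeta)^{|A|}\zeta^{\,n-|A|}\gamma(A),\qquad Q(0)=g. \tag{11}$$

Let $r_t^\zeta=\zeta\bar r_t+(1-\zeta)\hat r_t$ and $r_T^\zeta=0$. Formula (10) is affine in each gate, and $\sum_t\pi_t=1$ also holds for complex gates. Hence

$$Q(\zeta)=\mathbb E\sum_t\pi_t(r^\zeta)\big(1-q_{t,Y}+C_t-R^*\big). \tag{12}$$

*A bound independent of depth.* Let $|\zeta|<1$ and $\Lambda=|1-\zeta|/(1-|\zeta|)\ge1$. At each input, $r_t^\zeta$ equals either $1$ or $a\zeta$ for some $a\in[0,1]$. Since

$$|1-a\zeta|\le(1-a)+a|1-\zeta|\le\Lambda(1-a|\zeta|),$$

we have $|1-r_t^\zeta|\le\Lambda(1-|r_t^\zeta|)$ in both cases. Telescoping gives

$$\sum_t|\pi_t(r^\zeta)|\le\Lambda\sum_t\big(1-|r_t^\zeta|\big)\prod_{j<t}|r_j^\zeta|=\Lambda.$$

The last factor in (12) has absolute value at most $2$, so $|Q(\zeta)|\le2\Lambda$.

*Interpolation.* Substitute $\zeta=1-1/w$, and let $\Phi(w)=Q(1-1/w)/w$ on the strip $3/4\le\operatorname{Re}w\le1/s$. On this strip,

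$$1-|\zeta|^2=\frac{2\operatorname{Re}w-1}{|w|^2}>0,\qquad\Lambda\le\frac{2|w|}{2\operatorname{Re}w-1}\le4|w|.$$

Thus $|\Phi|\le8$ throughout. On the right edge we have $|\zeta|\le1$, $|1-\zeta|\le s$ and $|w|\ge1$. Since $\gamma\ge0$, (11) gives $|\Phi|\le Z(s)$ there.

Apply the three-lines theorem at $w=1$, where $\Phi(1)=g$ and $\omega=s/(4-3s)$. We obtain $g\le8^{1-\omega}Z(s)^\omega$. Since $g\le2$,

$$Z(s)\ge8\,(g/8)^{4/s-3}\ge g\,(g/8)^{4/s}.\qquad\square$$

### A.4 Proof of the upper bounds

Suppose $\mathcal E_{01c}\ge\delta$. By Lemma A.2,

$$g\ge\frac{\delta}{2M},\qquad\frac g8\ge\Big(\frac\delta4\Big)^2. \tag{13}$$

**Proof of (7) and (8).** Lemmas A.1 and A.3 give $\mathcal E_{hinge}\ge\theta^ng$, which proves (7). For $\theta\le1/4$, Lemma A.4 with $s=\theta$ gives

$$\mathcal E_{hinge}\ge e^{-3\theta n}Z(\theta)\ge\frac\delta{2M}\,e^{-3\theta n}\Big(\frac\delta4\Big)^{8/\theta},$$

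which proves (8). □

**Proof of Theorem 4.1, part 1.** Since $\delta\le2^{-7}$, we have $\log(4/\delta)\le\frac97\log(1/\delta)$. If $\log(1/\delta)\le T/16$, the exponent in (8) is at most $(3+\frac{72}7)D\le14D$. Otherwise $\theta=1/4$ and $D\ge T/4$, so (7) applies with $4^n\le e^{6D}$. □

**Proof of Theorem 4.3, part 1.** Here $\theta=1/\sqrt T\le1/4$. For the first inequality, assume $\mathcal E_{01c}>0$ and apply (8) with $\delta=\min\{\mathcal E_{01c},1\}$:

$$\mathcal E_{hinge}\ge\frac{\delta^2}2e^{-3\sqrt T}\Big(\frac\delta4\Big)^{8\sqrt T}\ge\Big(\frac{\delta}{4e^{1/3}}\Big)^{9\sqrt T}\ge\Big(\frac\delta6\Big)^{9\sqrt T}.$$

Since $\mathcal E_{01c}\le2$, we have $\mathcal E_{01c}\le2\delta$, and the inequality follows.

For the price, let $\delta\le1/128$ and $\lambda=2\log(4/\delta)\le3\log(1/\delta)$. Note that $L\ge4$. If $\lambda\ge T$, then $L\ge T/3\ge\sqrt T$, and (7) gives

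$$P_\varphi(\delta)\le2MT^{T/2}\le2Me^{\sqrt3D\log L}.$$

Suppose instead that $\lambda<T$, so that $L=\log(1/\delta)$. Put $s=\sqrt{\lambda/T}\in[\theta,1)$ and $u=sT=\lambda/s\ge\lambda$. By (13), $g\ge8e^{-\lambda}$. Lemma A.4 then gives

$$Z(s)\ge ge^{-4u}\ge8e^{-5u}.$$

Large sets contribute at most half of this sum, because

$$\sum_{|A|>8u}s^{|A|}\gamma(A)\le2e^{-8u}(1+es)^n\le2e^{-5u}.$$

The remaining sets contribute at most $(s/\theta)^{8u}Z(\theta)=\lambda^{4u}Z(\theta)$. Hence $Z(\theta)\ge\frac12g\,(e\lambda)^{-4u}$. Lemmas A.1 and A.3, together with (13), yield

$$P_\varphi(\delta)\le4M\exp\big(3\sqrt T+4u\log(e\lambda)\big).$$

Since $u\le\sqrt3D$, $\lambda\le3L$ and $L\ge4$, this is at most $Me^{a_1D\log L}$ for a sufficiently large absolute $a_1$. □

### A.5 Hard instances for an arbitrary link

**Lemma A.5.** *If some instance has $\mathcal E_{01c}\ge\delta'$ and $\mathcal E_{hinge}\le\varepsilon'$, then $P_\varphi(\delta)\ge\delta'/\varepsilon'$ for all $\delta\le\delta'$. Moreover, $P_\varphi(\delta)\ge M/2$ for all $\delta\le1$.*

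*Proof.* Add a new input with label $1$, on which every feature map takes a new value. Give it probability $1-\delta/\delta'$. On this input, let the soft cascade stop immediately and output label $1$. Its loss there is zero, as is the optimal loss. The surrogate excess risk is therefore multiplied by $\delta/\delta'$, while the target excess risk is at least $\delta$. This proves the first claim.

For the second, let $N=\min\{K,\lfloor1/\delta\rfloor+1\}\ge M$. Take constant features, set all gates to $0$, and let every classifier output the uniform distribution on $[N]$. The link then returns a fixed label. Let $Y$ be uniform on $N-1$ elements of $[N]$ different from that label. Then $R^*=1-\frac1{N-1}$, so

$$\mathcal E_{01c}\ge\frac1{N-1}\ge\delta,\qquad\mathcal E_{hinge}=\frac\kappa{N(N-1)}.$$

The first claim gives $P_\varphi(\delta)\ge N/\kappa\ge M/2$. □

From now on, assume $C_T\le1/8$. Fix a link and a number $\theta\in(0,1)$, and put $\rho=1-\theta$.

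Call $S\subseteq[n]$ *followed* if the link behaves as follows. When the gates equal $\rho$ on $S$ and $1$ on $[n]\setminus S$, and the first $n$ classifiers output label $1$, it reaches stage $T$. There it returns the label output by the last classifier, both when that label is $1$ and when it is $2$.

For a real function $d$ on the subsets of a set $J$, define

$$H_d(A)=\sum_{S:\,S\cap A=\emptyset}d(S),\qquad A\subseteq J.$$

Let $A_\theta$ contain each element of $J$ independently with probability $\theta$. Then $\mathbb EH_d(A_\theta)=\sum_Sd(S)\rho^{|S|}$.

**Lemma A.6.** *If no set is followed, then $P_\varphi(\delta)=\infty$ for $\delta\le1/8$. Otherwise, let $S_0$ be an inclusion-maximal followed set and $J=[n]\setminus S_0$. Suppose that $\sum_S|d(S)|=1$, $d(\emptyset)>0$ and $H_d\ge0$, and that $S_0\ne\emptyset$ or $H_d(\emptyset)=0$. Then*

$$P_\varphi(\delta)\ge\frac{d(\emptyset)}{2\rho^{|S_0|}\,\mathbb EH_d(A_\theta)}\qquad\text{for all }\delta\le\frac{d(\emptyset)}{16}.$$

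*Proof.* **Offsetting the costs.** Put $U_1=1$ and $U_{t+1}=(1-4c_t)U_t$. Then $U_T\ge1-4C_T\ge1/2$. Given a base distribution and base features, draw an independent time $\sigma\in\{2,\dots,T,\infty\}$ with $\Pr(\sigma>t)=U_t$. Modules at stages $t<\sigma$ see their base features. Modules at stages $t\ge\sigma$ see a special symbol revealing $Y$. The cascades we construct stop and output $Y$ on seeing this symbol.

Consider a member of $\mathcal H$, or the link applied to a soft cascade. Its *plan* $(\tau,\hat Y)$ is the exit and label it would produce if $\sigma=\infty$. If $\sigma>\tau$, it carries out the plan. If $\sigma\le\tau$, it reaches stage $\sigma$ and pays at least $C_\sigma$. Moreover,

$$\mathbb E\,C_{\min(\sigma,t)}=\sum_{s<t}c_sU_s=\frac{1-U_t}4.$$

Its risk is therefore at least

$$\frac14+\mathbb E\Big[U_\tau\Big(\mathbb 1[\hat Y\ne Y]-\frac14\Big)\Big]. \tag{14}$$

We call the expectation in (14) its *value*. The bound is an equality for rules that stop with the correct label at $\sigma$, including randomized ones.

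**Sets that are not followed.** Let $\Pr(Y=1)=3/4$ and $\Pr(Y=2)=1/4$. Present the link with the outputs corresponding to a set that is not followed. Let the last classifier output $W\in\{1,2\}$, where $W$ either equals $Y$ or is independent of it. We claim that

$$\text{the link errs with probability at least }1/4. \tag{15}$$

Its exit stage does not depend on $W$. If it exits early, or if $W$ is independent of $Y$, its prediction is independent of $Y$. Otherwise it is wrong on at least one of the two labels. Both cases give (15).

Suppose no set is followed. Use this law of $Y$, let the last classifier see $W=Y$, and make all other base features constant. Consider the cascade that always defers, outputs $1$ at the early stages, and outputs $W$ at the last. It has the least possible value, $-U_T/4$, so $\mathcal E_{hinge}=0$. By (15), the link has nonnegative value. Thus $\mathcal E_{01c}\ge U_T/4\ge1/8$, which proves the first assertion.

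**The instance.** Now let $S_0$, $J$ and $d$ be as in the statement. The base distribution is an equal mixture of two types of samples.

- *Test samples.* Draw $S\subseteq J$ with probability $|d(S)|$. Independently, draw $Y$ with $\Pr(Y=1)=3/4$ and $\Pr(Y=2)=1/4$. If $d(S)<0$, set $W=Y$. If $d(S)>0$, let $W$ be an independent uniform element of $\{1,2\}$.
- *Control samples.* Set $S=\emptyset$. Draw $W$ uniformly from $\{1,2\}$, and $Y\in\{1,2\}$ with $\Pr(Y=W\mid W)=3/4$.

On a test sample with set $S$, predicting $W$ at stage $T$ has conditional value $U_T\operatorname{sign}(d(S))/4$.

The family $\mathcal F$ consists of one tuple, with the following base features.

| Stage | Gate sees | Classifier sees |
|---|---|---|
| $t\in J$ | $\mathbb 1[t\in S]$ | a blank |
| $t\in S_0$ | a blank | $W$ on control samples, a blank on test samples |
| $T$ | no gate | $W$ |

In the soft cascade, the gates equal $\rho$ on $S_0\cup S$ and $1$ on the rest of $[n]$. A classifier outputs $W$ if it sees $W$, and label $1$ if it sees a blank.

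**The optimal risk is $1/4$.** Take any $f\in\mathcal H$. Its conditional value on control samples is nonnegative. On test samples, an early exit contributes a nonnegative amount, because its stage and label depend only on $S$. The conditional value on test samples is therefore at least $-U_T/4$.

All control samples have the same planned exit $t_0$. There are three cases.

1. *$t_0\in S_0$.* This gate sees only a blank, so every test sample also has a planned exit before $T$. The total value is nonnegative.
2. *$t_0\in J$, or $t_0=T$ and $f_T$ is not the identity on $\{1,2\}$.* The error on control samples is at least $1/2$, so their conditional value is at least $U_T/4$. The total value is again nonnegative.
3. *$t_0=T$ and $f_T$ is the identity.* All gates defer when $S=\emptyset$. Let $A\subseteq J$ be the set of gates that stop on seeing $1$. A test sample has planned exit $T$ exactly when $S\cap A=\emptyset$. The total value is at least $U_TH_d(A)/8\ge0$.

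Hence $R^*\ge1/4$. For equality, use the classifiers of the soft cascade. If $S_0\ne\emptyset$, plan to exit at a fixed element of $S_0$. If $H_d(\emptyset)=0$, plan to exit at $T$. In each case the value is zero.

**The two excess risks.** When the soft cascade samples its decisions, control samples and early exits contribute zero to its value. A test sample with set $S$ has planned exit $T$ with probability $\rho^{|S_0|+|S|}$. Lemma A.1 gives

$$\mathcal E_{hinge}=\kappa\,\frac{U_T}8\,\rho^{|S_0|}\,\mathbb EH_d(A_\theta).$$

On control samples, the link's plan is a function of $W$, so they contribute a nonnegative amount. On test samples with $S\ne\emptyset$, maximality implies that $S_0\cup S$ is not followed. By (15), these also contribute a nonnegative amount. On test samples with $S=\emptyset$, the link plans to predict $W$ at stage $T$. Therefore

$$\mathcal E_{01c}\ge\frac{U_T}8\,d(\emptyset)\ge\frac{d(\emptyset)}{16}.$$

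Apply Lemma A.5 with $\delta'=U_Td(\emptyset)/8$, and use $\kappa\le2$. □

It remains to construct a function $d$ with substantial mass at $\emptyset$, for which $H_d$ is nonnegative and vanishes on small sets.

**Lemma A.7.** *Let $m,k\ge1$ be integers with $|J|\ge12mk^2$. There is a function $d$ with $\sum_S|d(S)|=1$, $d(\emptyset)\ge8^{-m}$, $H_d\ge0$, $H_d(\emptyset)=0$, and*

$$\mathbb EH_d(A_\theta)\le d(\emptyset)\,(12ek\theta)^{km}.$$

*Proof.* **One block.** Let $I$ be a set of $12k^2$ elements. Put $p_0=1/(4k^2)$ and $p_j=j^2/k^2$ for $1\le j\le k$. Let $V$ be the sum of $k+1$ independent geometric variables on $\{1,2,\dots\}$ with these success probabilities. Then

$$V\ge k+1,\qquad\mathbb EV\le k^2(4+\pi^2/6)<6k^2.$$

The generating function of a geometric variable with parameter $p$, evaluated at $1/(1+s)$, is $p/(p+s)$. Partial fractions give

$$\prod_{j=0}^k\frac{p_j}{p_j+s}=\sum_{j=0}^k\xi_j\frac{p_j}{p_j+s},\qquad\xi_j=\prod_{i\ne j}\frac{p_i}{p_i-p_j}.$$

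Consequently, $\Pr(V>a)=\sum_j\xi_j(1-p_j)^a$ for every integer $a\ge0$, with $0^0=1$.

By Wallis' product, $\xi_0=\prod_{i=1}^k\frac{4i^2}{4i^2-1}\le\pi/2$. For $j\ge1$,

$$|\xi_j|=\frac1{4j^2-1}\cdot\frac{2\,(k!)^2}{(k-j)!\,(k+j)!}\le\frac2{4j^2-1}.$$

The right-hand sides sum to at most $1$.

Let $\mu_p$ be the law of a subset of $I$ containing each element independently with probability $p$. Define

$$d'(S)=\mathbb 1[S=\emptyset]-\sum_j\xi_j\,\mu_{p_j}(S).$$

Then $\sum_S|d'(S)|\le2+\pi/2<4$ and $H_{d'}(A)=\Pr(V\le|A|)$. By Markov's inequality, $d'(\emptyset)=H_{d'}(I)\ge1/2$. Normalize $d'$ to a function $d_1$ with $\sum_S|d_1(S)|=1$. We obtain

$$d_1(\emptyset)\ge\tfrac18,\qquad0\le H_{d_1}(A)\le d_1(\emptyset)\,\mathbb 1[|A|>k].$$

A union bound gives

$$\Pr(|A_\theta\cap I|>k)\le\binom{12k^2}k\theta^k\le(12ek\theta)^k.$$

**Several blocks.** Choose disjoint blocks $I_1,\dots,I_m\subseteq J$ of size $12k^2$. Set $d(S)=\prod_id_1(S\cap I_i)$ for $S\subseteq\bigcup_iI_i$, and $d(S)=0$ otherwise. The quantities $\sum_S|d(S)|$, $d(\emptyset)$, $H_d(A)$ and $\mathbb EH_d(A_\theta)$ all factor over the blocks, which proves the lemma. □

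### A.6 Proof of the lower bounds

**Proof of Lemma 4.2.** For $\rho=1/2$, the set $[n]$ is followed by $\varphi_{1/2}$. Apply Lemma A.6 with $S_0=[n]$ and $d(\emptyset)=1$. □

For the remaining proofs, suppose $n\ge24$ and $\delta\le1/128$, and define

$$m=\min\Big\{\Big\lfloor\log_8\frac1{16\delta}\Big\rfloor,\ \Big\lfloor\frac n{24}\Big\rfloor\Big\},\qquad k=\Big\lfloor\sqrt{\frac n{24m}}\Big\rfloor.$$

Both integers are positive. Using $\lfloor a\rfloor\ge a/2$ for $a\ge1$, we obtain

$$24mk^2\le n,\qquad\delta\le\frac{8^{-m}}{16},\qquad m\ge\frac L{50},\qquad mk\ge\frac{\sqrt{nm}}{10}\ge\frac D{75}. \tag{16}$$

For every $\theta\in(0,1)$, every link satisfies at least one of the following:

$$P_\varphi(\delta')\ge\tfrac12e^{\theta n/2}\quad\text{for all }\delta'\le1/16, \tag{17}$$

$$P_\varphi(\delta)\ge\tfrac12(12ek\theta)^{-km}. \tag{18}$$

Indeed, both hold if no set is followed. If $|S_0|\ge n/2$, Lemma A.6 with $d$ the point mass at $\emptyset$ gives (17). Otherwise $|J|\ge n/2\ge12mk^2$, and Lemmas A.6 and A.7 give (18).

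**Proof of Theorem 4.1, part 2.** Lemma A.5 gives $P_\varphi(\delta)\ge M/2\ge1$. If $n<24$, then $D\le24$ and this already proves (6).

Otherwise take $\theta=1/(100k)$. Then $12ek\theta\le e^{-1}$, and (16) gives $\theta n/2\ge0.12\,mk$. Either (17) or (18) therefore yields

$$P_\varphi(\delta)\ge\tfrac12e^{0.12\,mk}\ge\tfrac12e^{D/625}.\qquad\square$$

**Proof of Theorem 4.3, part 2.** Apply (6) at $\delta=1/128$, where $D\ge\sqrt T$. It provides an instance with $\mathcal E_{01c}\ge1/128$ and $\mathcal E_{hinge}\le e^{-\sqrt T/625}$. Hence $1/128\le Be^{-\nu\sqrt T/625}$, which is the claim. □

**Proof of Theorem 4.3, part 3.** Increasing $a_1$ preserves part 1, so we may take it as large as needed. Since $T\ge L\ge a_1b^4$, we may then assume that $n\ge24$, that $\theta:=8b/\sqrt T<1$, and that $m\ge(54b)^4$.

Alternative (17) would give

$$P_\varphi(1/128)\ge\tfrac12e^{2b\sqrt T}>e^{b\sqrt T},$$

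contrary to the hypothesis. Thus (18) holds. By the definition of $k$,

$$12ek\theta\le\frac{96e\,b}{\sqrt{24m}}\le\frac{54b}{\sqrt m}\le m^{-1/4}.$$

Together with (16), this gives

$$\log P_\varphi(\delta)\ge\frac D{300}\log\frac L{50}-\log2\ge a_2D\log L,$$

with $a_2=1/1000$, once $a_1$ is sufficiently large. □
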